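# Noise Shaping by Event Timing: The Sampling Cost of Frequency-Weighted Error Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far an event trigger can shape the spectrum of its own sampling error. The trigger chooses only the sampling instants, and a zero-order hold keeps the true sampled values. The signal is a Brownian motion with a sub-Gaussian drift, such as the output of a stable linear loop that is driven directly by nondegenerate white noise. We consider all causal samplers with uniformly bounded error and mean rate at most $N$, for large $N$. The least error power in a band $[-\Omega,\Omega]$ is shown to be $\exp(-\Theta((N/\Omega)^{3/4}))$. The least error power after a stable rational weight of relative degree $r$ is $\Theta(N^{-(2r+1)})$. For scalar Brownian motion, periodic and Lebesgue sampling achieve only order $N^{-2}$, both in the band and for every $r\ge1$. An explicit Zeno-free trigger attains the upper bounds. For smooth piecewise monotone signals, no improvement in order is possible in a band.

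## 1. Introduction

Event-triggered control saves transmissions by sampling only when an error criterion calls for it. The criterion is usually the size of the sampling error. A feedback loop, however, tolerates error at some frequencies far better than at others. Zhang and Li [1] therefore proposed triggers based on integral quadratic constraints (IQCs), in which the sampling error passes through a dynamic weight $G_2^{-1}$. They suggest that this weight gives freedom to optimize performance, but do not quantify it.

For the unweighted error, the value of event triggering is well understood. Åström and Bernhardsson [2] showed that, for scalar Brownian motion at mean rate $N$, Lebesgue sampling gives mean-square error $1/(6N)$ and periodic sampling gives $1/(2N)$. Optimal rules have since been found for finite horizons [3], vector signals [4], delayed channels [5] and a class of Markov signals [6]. For Brownian motion without delay, these rules improve the constant and keep the order $1/N$. Triggers on an integrated error have also been studied [7].

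Frequency weighting is central to sigma–delta modulation. There, feedback of past errors gives in-band accuracy of every polynomial order [8], and even exponential accuracy [9]. A modulator achieves this by choosing its output values. Asynchronous modulators [10] switch between prescribed levels, which again lets them dictate the sign of the error. An event-triggered sampler can do neither. It can only reset its error to zero and wait.

This paper asks what a frequency weight costs in samples. We use the average-power form of the weighted constraint, with an absolute budget, in a loop driven by noise. The contributions are as follows, under the assumptions of Section 3 and for large $N$.

* Timing alone can shape the error. The optimal in-band power is $\exp(-\Theta((N/\Omega)^{3/4}))$ in every dimension (Theorem 2). The lower bound covers all causal samplers with bounded error, including randomized ones that see the full state.
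* A weight with in-band gain $\Gamma$ and bounded gain outside twice the band costs $\Theta((\log\Gamma)^{4/3})$ samples per unit time (Corollary 1). For scalar Brownian motion, periodic and Lebesgue sampling need order $\Gamma$.
* For a stable rational weight of relative degree $r$, the optimum is $\Theta(N^{-(2r+1)})$ (Theorem 3). This gives the optimal order of the deviation between the sampled loop and the continuous loop.

The error-feedback structure of our trigger is borrowed from sigma–delta modulation, as is the idea of letting the filter order grow with the rate [8,9]. The exponential drift analysis follows Hajek [11]. To our knowledge, the use of event timing for high-order shaping, the converse argument and the resulting rates are new.

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 constructs the trigger. Sections 5 and 6 treat band-limited and rational weights. Section 7 makes comparisons, and Section 8 concludes.

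## 2. Mathematical Preliminaries

We write $f_T=f\mathbf 1_{[0,T]}$ and $\tilde f(\omega)=\int f(t)e^{-j\omega t}dt$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Brownian Motion

Let $W$ be a standard $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. We use two standard facts.

**(B1)** $\mathbb P(\sup_{[0,1]}|W_1|\le x)\ge e^{-C/x^2}$ for all $x>0$.

**(B2)** Let $Z=W+\int u\,dt$, where $u$ is progressive and $\int_0^\infty|u|^2dt\le U$ for a constant $U$. For every measurable set $S$ of paths,
$$|\mathbb P(Z\in S)-\mathbb P(W\in S)|\le \tfrac12\sqrt U,\qquad \mathbb P(Z\in S)\ge e^{-U}\,\mathbb P(W\in S)^2 .$$

Fact (B2) follows from Girsanov's theorem with the Pinsker and Cauchy–Schwarz inequalities. It also holds conditionally after a stopping time.

### 2.2 Filters and Band-Limited Functions

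**Lemma 1.** For an integer $m\ge0$ and $q>0$, let $h_{m,q}$ be the impulse response of $1-(s/(s+q))^m$. Then
$$|h_{m,q}(0)|+\int_0^\infty|h_{m,q}'|\,dt\le Cmq$$
with an absolute constant $C$.

*Proof.* By scaling, take $q=1$. The case $m=0$ is trivial. Put $n=m-1$. In terms of Laguerre polynomials, $h=e^{-t}L_n^{(1)}(t)$, $h(0)=m$ and $h'=-e^{-t}L_n^{(2)}(t)$.

By [12, Theorem 7.6.4], $L_n^{(2)}(t)=O(n^2)$ on $[0,1/n]$ and $L_n^{(2)}(t)=O(n^{3/4}t^{-5/4})$ on $[1/n,1]$. Both intervals contribute $O(m)$. So does $[1,\infty)$, by Cauchy–Schwarz and the identity $\int_0^\infty t^2e^{-t}(L_n^{(2)})^2dt=(n+1)(n+2)$. ∎

**Lemma 2.** For every large integer $m$ there is a smooth $\psi\ge0$ on $\mathbb R$ such that, with absolute constants:

1. $\tilde\psi$ vanishes outside $[-1,1]$, and $\|\psi\|_1\le e^{Cm}$;
2. $\psi(t)\le32(1+mt)^{-5}$ for $t\ge0$;
3. $\psi\ge c$ and $|\psi'|\le Cm$ on $[0,2/m]$.

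*Proof.* We use the classical product $g(x)=\prod_{k\ge1}(\sin(a_kx)/(a_kx))^2$, with $a_k=ck^{-3/2}$ and $2\sum a_k=1$. It has exponential type at most one, and $0\le g\le g(0)=1$ on $\mathbb R$. Each factor with $a_k|x|\ge2$ is at most $1/4$. Hence $g(x)\le Ce^{-c|x|^{2/3}}\le C'e^{-11\sqrt{|x|}}$.

The function $S(x)=\sin\sqrt x/\sqrt x$ is entire, and $|S(x)|\le e^{\sqrt{|x|}}$. Set
$$\psi(t)=g(t/m)^m\,S(mt)^{10}.$$
This function has exponential type at most one, and $\psi(t)\le C^me^{-\sqrt{m|t|}}$. The Paley–Wiener theorem gives item 1. Item 2 follows from $|S(x)|\le\min(1,x^{-1/2})$ for $x\ge0$. Item 3 follows from $S>0$ on $[0,2]$, $g(x)=1-O(x^2)$ and the boundedness of $g'$. ∎

## 3. Problem Formulation

### 3.1 Feedback Loop Structure

The sampled signal $y\in\mathbb R^p$ may depend on the sampling error $\epsilon$ through feedback. Fix $\bar\epsilon>0$.

**Assumption 1.** There is a constant $M$ with the following property. For every progressive input $\epsilon$ with $|\epsilon|\le\bar\epsilon$, the signal $y$ depends causally on $\epsilon$ and satisfies
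$$dy=b\,dt+dW,\qquad \mathbb P\Big(\sup_{[t,t+1]}|b|>x\Big)\le Me^{-x^2/M}\quad(t,x\ge0), \tag{1}$$
with a progressive drift $b$.

Brownian motion is the case $b=0$. For a feedback example, take the plant $P_0+\Delta$ of [1], with $\Delta$ stable and strictly proper, and add process noise. Let a linear controller act on the held output $\hat y=y+\epsilon$. The closed loop is
$$dx=(\mathcal Ax+\mathcal B\epsilon)\,dt+\mathcal D\,dW',\qquad y=\mathcal Cx, \tag{2}$$
where $W'$ is a standard Brownian motion and $x(0)$ is deterministic.

Suppose that $\mathcal A$ is Hurwitz and $\mathcal{CD}$ has full row rank. Choose output coordinates in which $\mathcal{CD}(\mathcal{CD})^T=I$. Then $x$ is the sum of a stable Gauss–Markov process, which does not depend on $\epsilon$, and a uniformly bounded term. Thus Assumption 1 holds.

Only the plant output is sampled here. The second sampler of [1], at the controller output, introduces no error when the controller is static. Otherwise we assume that it is absent.

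### 3.2 Event-Triggered Mechanism

A *sampler* is a sequence of stopping times $0=t_0<t_1<\cdots$ tending to infinity. On the *gap* $[t_k,t_{k+1})$,
$$\hat y(t)=y(t_k),\qquad \epsilon(t)=\hat y(t)-y(t).$$
Let $n(T)=\#\{k:t_k\le T\}$. The sampler is *$N$-admissible* if
$$|\epsilon|\le\bar\epsilon\ \text{ almost surely},\qquad \limsup_{T\to\infty}\mathbb E\,n(T)/T\le N .$$

### 3.3 Weighted Error Objective

For a bounded weight $G$ with $p$ columns, define
$$J_G=\limsup_{T\to\infty}\frac1{2\pi T}\,\mathbb E\int_{\mathbb R}|G(j\omega)\,\widetilde{\epsilon_T}(\omega)|^2d\omega .$$
For $G\in\mathcal{RH}_\infty$, this is the average power of $G\epsilon$. When $G$ is the identity on $[-\Omega,\Omega]$ and zero elsewhere, we write $J_\Omega$. The infima over all $N$-admissible samplers are denoted by $J_G^*(N)$ and $J^*_\Omega(N)$.

## 4. A Noise-Shaping Event-Triggered Mechanism

A sample does not reset the state of a weighting filter. We therefore let that state choose the shape of the next threshold. By discarding errors of one sign sooner than errors of the other, the sampler can steer the integral of the error.

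Let $\kappa,\theta,R$ be positive constants, depending only on $p$, that are fixed in the proof of Theorem 1. The design parameters are $L>0$ and $\lambda,\Lambda\in[1,L^{-3/2}]$. Define
$$\vartheta(\rho)=\max\{\lambda^{-1/3},\min\{1,\,2-\rho/R\}\},\qquad \Phi(\rho)=\theta\int_0^\rho\vartheta(s)^{-3}ds,\qquad V(z)=e^{\Phi(|z|/L^3)} .$$

**Algorithm 1.** Let $w$ be a progressive signal with
$$|w|\le\kappa L\lambda^{-1/3}. \tag{3}$$

*Step 1.* Between events, integrate $\dot z=\epsilon+w$, starting from $z(0)=0$.

*Step 2.* At an event $t_k$, reset $z$ to zero if $V(z(t_k^-))\ge e^\Lambda$. Call this an *overflow*.

*Step 3.* Put $z_k=z(t_k)$, $\delta_k=L\vartheta(|z_k|/L^3)$ and $e_k=z_k/|z_k|$. If $z_k=0$, use a fixed unit vector for $e_k$.

*Step 4.* Take the next sample as soon as
$$|\epsilon|\ge\delta_k,\qquad\text{or}\qquad e_k^T\epsilon\ge\delta_k/2,\qquad\text{or}\qquad t-t_k\ge\delta_k^2 .$$

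**Theorem 1.** Let Assumption 1 hold, and let $L$ be sufficiently small in terms of $p,M,\bar\epsilon$. Then Algorithm 1 almost surely has no Zeno behavior, and
$$|\epsilon|\le L,\qquad |z|\le L^3\Big(2R+\frac{\Lambda+1}{\theta\lambda}\Big). \tag{4}$$
Let $n_o(T)$ count the overflows up to time $T$. For a constant $C_0$ depending only on $p$, and all $T\ge1$,
$$\mathbb E\,n(T)\le \frac{C_0T}{L^2},\qquad \mathbb E\int_0^TV(z)\,dt\le C_0T,\qquad \mathbb E\,n_o(T)\le \frac{C_0T}{L^2}e^{-\Lambda}. \tag{5}$$

*Proof.* **One gap without drift.** Fix a unit vector $e$. Let $\sigma'$ be the first time at which $|W|=1$ or $t=1$. Let $\sigma$ be the earlier of $\sigma'$ and the first time at which $e^TW=1/2$. By symmetry, $\mathbb E\int_0^{\sigma'}e^TW\,dt=0$.

The event $\sigma<\sigma'$ has positive probability. On it, $e^TW$ is positive from $\sigma$ until it returns to zero or $\sigma'$ occurs. After such a return, the remaining integral has mean zero by reflection. Hence there is $\gamma\in(0,1]$, depending only on $p$, such that
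$$\mathbb E\int_0^\sigma e^TW\,dt\le-\gamma,\qquad \mathbb E\sigma\ge\gamma .$$
Set $\kappa=\gamma/8$.

**One gap with drift.** Call $k$ *bad* if $|b|>\kappa/L$ somewhere on $[t_k,t_k+\delta_k^2]$. Put $\pi_k=\mathbb P(k\text{ is bad}\mid\mathcal F_{t_k})$ and
$$D_k=\delta_k^{-3}\big(z(t_{k+1}^-)-z_k\big).$$
By (3) and Step 4, $|D_k|\le2$, and $w$ contributes at most $\kappa$ to $D_k$.

Rescale time by $\delta_k^2$ and space by $\delta_k$. Replace $b$ by zero wherever $|b|>\kappa/L$, and apply (B2) with $U=\kappa^2$. The rescaled area and duration are bounded by one, so
$$\mathbb E[e_k^TD_k\mid\mathcal F_{t_k}]\le-\tfrac34\gamma+2\pi_k,\qquad \mathbb E[t_{k+1}-t_k\mid\mathcal F_{t_k}]\ge\delta_k^2\big(\tfrac12\gamma-2\pi_k\big). \tag{6}$$

**Zeno behavior and bad indices.** Put $\delta_*=L\lambda^{-1/3}\ge L^{3/2}$. Let $H_i$ be the $\frac14$-Hölder constant of $y$ on $[i,i+2]$. By (1), its moments are bounded uniformly in $i$. If the events were to accumulate, we would define $y$ beyond that time by setting $\epsilon=0$.

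A gap starting in $[i,i+1)$ lasts at least $\min\{\delta_*^2,(\delta_*/(2H_i))^4\}$. This excludes accumulation. It also bounds the $L^2(\mathbb P)$ norm of the number of such gaps by a constant times $L^{-6}$.

Below, $\sum$ runs over the indices with $t_k\le T$. By Cauchy–Schwarz and (1), for small $L$,
$$\mathbb E\sum\pi_k\le C_{p,M}\,T L^{-6}e^{-\kappa^2/(2ML^2)}\le Te^{-\Lambda}. \tag{7}$$

**Drift of $V$.** Write $\rho=|z|/L^3$, $\rho_k=|z_k|/L^3$, $\vartheta_k=\vartheta(\rho_k)$ and $V_k=V(z_k)$. During gap $k$, $\rho$ moves by at most $2\vartheta_k^3$. Since $\vartheta$ is $1/R$-Lipschitz,
$$\Phi'(\rho)=\theta\vartheta_k^{-3}\big(1+O(1/R)\big)$$
on this range. For large $R$ and $\theta\le1/3$, the change in $\Phi$ is therefore at most $3\theta\le1$ in modulus.

Step 2 gives $V_k<e^\Lambda$, so $\Phi(\rho)\le\Lambda+1$ at all times. As $\Phi(\rho)\ge\theta\lambda(\rho-2R)$, this proves (4).

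If $\rho_k\ge R$, use the inequality $|z_k+d|\le|z_k|+e_k^Td+|d|^2/(2|z_k|)$. It shows that the increment of $\Phi$ over the gap is at most $\theta(e_k^TD_k+C/R)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$V_{k+1}\le V_k\big(1+\theta(e_k^TD_k+C/R+9\theta)\big).$$
An overflow can only reduce the left side. Fix $R$ large and $\theta$ small so that $C/R+9\theta\le\gamma/4$.

If $\rho_k<R$, then $V_{k+1}\le e^{\theta R+1}$. In both cases, (6) yields
$$\mathbb E[V_{k+1}\mid\mathcal F_{t_k}]\le(1-\theta\gamma/2)V_k+C+2e^\Lambda\pi_k .$$
Sum this inequality and use (7). With $\nu=\mathbb E\,n(T)<\infty$, we get
$$\mathbb E\sum V_k\le C(\nu+T). \tag{8}$$

**The rate.** The definition of $\Phi$ gives $\Phi(\rho)\ge\frac{\theta R}2(\vartheta(\rho)^{-2}-1)$, so $\vartheta_k^{-2}\le CV_k$. The gaps in the sum have total length at most $T+L^2$. Hence (6) and (7) give $\mathbb E\sum\vartheta_k^2\le CT/L^2$. By Cauchy–Schwarz and (8),
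$$\nu^2\le\Big(\mathbb E\sum\vartheta_k^2\Big)\Big(\mathbb E\sum\vartheta_k^{-2}\Big)\le CTL^{-2}(\nu+T).$$
Thus $\nu\le CT/L^2$, and $\mathbb E\sum V_k\le CT/L^2$.

Each gap lasts at most $L^2$, and $V(z)\le3V_k$ on it. An overflow at its end requires $V_k\ge e^{\Lambda-1}$. These observations give the other two bounds in (5). ∎

The signal $w$ is now used to shape the spectrum. Write $\|f\|_{\rm pow}^2=\limsup_T T^{-1}\mathbb E\int_0^T|f|^2dt$.

**Lemma 3.** In Theorem 1, suppose that $z=\sum_iz^{(i)}$ is a finite sum of bounded signals, and that
$$w=\sum_i\frac d{dt}\big(h_{m,q_i}*z^{(i)}\big).$$
If $\|G(j\omega)\|^2\le C_G/(1+\omega^2)$, then
$$\sqrt{J_G}\le\sum_i\|z^{(i)}\|_{\rm pow}\,\sup_\omega\Big(\|G(j\omega)\|\,|\omega|\,\Big|\frac{j\omega}{j\omega+q_i}\Big|^m\Big)+C\sqrt{C_G}\,L^{-2}e^{-\Lambda/2}. \tag{9}$$

*Proof.* Take the Fourier transform of $\epsilon=\dot z-w$ on $[0,T]$, accounting for the resets. This gives
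$$\widetilde{\epsilon_T}=\sum_i j\omega\Big(\frac{j\omega}{j\omega+q_i}\Big)^m\widetilde{z^{(i)}_T}+\sum_{s}z(s^-)e^{-j\omega s}+O(1),$$
where $s$ runs over the overflows up to $T$. The last term consists of the boundary value $z(T)$ and the filter tails after $T$. It is bounded uniformly in $\omega$ and $T$, so it does not affect $J_G$.

By (4), $|z|\le1$ for small $L$. An overflow requires $|z|\ge L^3$, while $|\dot z|\le2L$. Overflows are therefore at least $L^2/2$ apart. It follows that
$$\frac1{2\pi}\int\frac{|\sum_sz(s^-)e^{-j\omega s}|^2}{1+\omega^2}\,d\omega\le\frac12\sum_{s,s'}e^{-|s-s'|}\le CL^{-2}n_o(T).$$
Now apply (5), Parseval's identity and the triangle inequality. ∎

## 5. Optimal Accuracy in a Frequency Band

**Theorem 2.** Let Assumption 1 hold and fix $\Omega>0$. For all sufficiently large $N$,
$$\exp\big(-C(N/\Omega)^{3/4}\big)\le J_\Omega^*(N)\le\exp\big(-c(N/\Omega)^{3/4}\big).$$
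Here $C$ is absolute and $c$ depends only on $p$. The upper bound is attained by a sampler that observes only $y$ and satisfies $|\epsilon|=O(N^{-1/2})$.

Replacing $y(t)$ by $\sqrt\Omega\,y(t/\Omega)$ reduces the proof to $\Omega=1$, with new values of $M$ and $\bar\epsilon$. Factors polynomial in $N$ are absorbed in the exponents.

### 5.1 The Upper Bound

*Proof of the upper bound.* Take
$$L=(C_0/N)^{1/2},\qquad \lambda=\Lambda=m=\lfloor c_1L^{-3/2}\rfloor,\qquad R_1=2R+2/\theta .$$
Let $\operatorname{sat}_\rho$ denote the projection onto the ball of radius $\rho L^3$. Run Algorithm 1 with
$$w=\frac d{dt}\big(h_{m,2}*\operatorname{sat}_{R_1}z\big).$$
This is a finite-dimensional Lipschitz feedback. Lemma 1 gives $|w|\le CmR_1L^3$. Thus (3) holds as soon as $m^{4/3}L^2$ is small enough, which is arranged by taking $c_1\le1$ small in terms of $p$.

By Theorem 1, the sampler is $N$-admissible and the saturation is never active. For $|\omega|\le1$ we have $|j\omega/(j\omega+2)|\le1/2$. Hence (9) gives
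$$\sqrt{J_\Omega}\le R_1L^32^{-m}+CL^{-2}e^{-m/2}.$$
Since $m\ge cN^{3/4}$, the upper bound follows. ∎

### 5.2 The Lower Bound

Put $\tau=1/(8N)$ and divide time into *cells* $[i\tau,(i+1)\tau)$. Let $\phi_N:[0,1]\to\mathbb R^p$ have mean zero and converge uniformly to a bounded function $\phi$ with $\|\phi\|_2>0$. Define
$$I_i(f)=\int_{i\tau}^{(i+1)\tau}\phi_N(t/\tau-i)^Tf(t)\,dt .$$
The variables $\tau^{-3/2}I_i(W)$ are independent centered Gaussians, with variance converging to a positive limit. Choose $\kappa_0>0$, depending only on $\phi$, so that for large $N$
$$\mathbb P\big(|I_i(W)|\ge2\kappa_0\tau^{3/2}\big)\ge7/8 .$$
Call a cell *active* if this event occurs and $|b|\le N^{1/4}$ on the cell. Call it *good* if it is active and lies within one gap.

**Lemma 4.** For large $N$ and any $N$-admissible sampler, every good cell satisfies $|I_i(\epsilon)|\ge\kappa_0\tau^{3/2}$. For large $T$, the expected number of good cells in $[0,T]$ is at least $2T/(3\tau)$.

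*Proof.* Within a gap, $I_i(\epsilon)=-I_i(y)$, because $\phi_N$ has mean zero. On an active cell the drift contributes $O(N^{1/4}\tau^2)=o(\tau^{3/2})$. By (1), each cell is active with probability at least $7/8-o(1)$. At most $n(T)$ cells fail to lie within a gap, and their expected fraction is at most $1/8+o(1)$. ∎

*Proof of the lower bound.* Fix an $N$-admissible sampler and put $m=\lceil N^{3/4}\rceil$. We use only the first coordinate of the error. Take $\phi_N=\phi$ with first coordinate $+1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1]$, and with all other coordinates zero.

**Step 1: many gaps have an early good cell.** There is a constant $\ell=\ell(M,\bar\epsilon)$ such that every interval $(t,t+\ell]$ contains an event with probability at least $7/8$.

To see this, put $x=(\log\ell)^{2/3}$. By (1), $|b|\le x$ throughout the interval with probability tending to one as $\ell\to\infty$. Consider $\lfloor\ell x\rfloor$ successive increments of $W_1$ over periods of length $1/x$. They are independent, and each exceeds $2\bar\epsilon+1$ with probability $\ell^{-o(1)}$. So at least one does, with probability tending to one. Then $y_1$ moves by more than $2\bar\epsilon$, which forces an event.

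By Lemma 4, on average at least $T/(2\tau)$ good cells in $[0,T]$ begin within time $\ell$ of the end of their gap. One gap contains at most $\ell/\tau$ such cells. The expected number of gaps containing a good cell in $[0,T]$ is therefore at least $T/(2\ell)$.

Suppose the first good cell of such a gap is not contained in $[t_k,t_k+1/m]$. Then that interval contains a run of $\lceil N^{1/4}\rceil$ inactive cells. Distinct gaps give disjoint runs. By independence and (1), the expected number of these runs in $[0,T]$ is at most
$$\frac T\tau\Big(8^{-N^{1/4}}+Me^{-\sqrt N/M}\Big)\le\frac T{4\ell}.$$
Thus, on average, at least $T/(4\ell)$ gaps with $t_k\le T$ contain a good cell inside $[t_k,t_k+1/m]$. Call these gaps *useful*.

**Step 2: the accumulated error often has an unfavorable sign.** Take $\psi$ from Lemma 2, and set
$$X_i(t)=\int_0^t\psi(s-i/m)\,\epsilon_1(s)\,ds,\qquad a=\kappa_1m^{-2},$$
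where $\kappa_1$ is a small absolute constant. Let $\sigma_i$ be the first time in $[i/m,(i+2)/m]$ at which
$$|X_i|\ge a\qquad\text{and}\qquad X_i\,\epsilon_1\ge0. \tag{10}$$
Put $\sigma_i=\infty$ if there is no such time. This is a stopping time. By right continuity, (10) holds at $\sigma_i$ whenever $\sigma_i$ is finite.

We claim that a useful gap forces $\sigma_i<\infty$ for $i=\lfloor mt_k\rfloor$. Suppose not. Since $\epsilon(t_k)=0$, we must have $|X_i(t_k)|<a$. At a first later time in the gap and the window with $|X_i|=a$, we would have $X_i\dot X_i\ge0$, and hence (10). So $|X_i|<a$ until the end of the early good cell.

Write $\epsilon_1=\dot X_i/\psi(\cdot-i/m)$ and integrate by parts, using item 3 of Lemma 2. The integral of $\epsilon_1$ over either half of that cell is at most $Ca$ in modulus. As $\tau^{3/2}\ge8^{-3/2}m^{-2}$, this contradicts Lemma 4 when $\kappa_1$ is small. The claim is proved.

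Each index $i$ arises from at most $2/(m\tau)\le16N$ useful gaps. Consequently,
$$\sum_{0\le i\le mT}\mathbb P(\sigma_i<\infty)\ge\frac T{64\ell N}. \tag{11}$$

**Step 3: the signal may then stall.** Write $\sigma=\sigma_i$ and put $\kappa_2=\kappa_1/256$. Let $\mathcal E_i$ be the event that $\sigma<\infty$ and
$$|y_1(\sigma+t)-y_1(\sigma)|\le\frac{2\kappa_2}m(1+mt)^3\quad\text{for all }t\ge0. \tag{12}$$
We show that, for large $m$,
$$\mathbb P(\mathcal E_i)\ge e^{-Cm}\,\mathbb P(\sigma_i<\infty)-C_Me^{-m^{4/3}/M}. \tag{13}$$

Let $S$ be the set of scalar paths with $|f(t)|\le\kappa_2(1+mt)^2/m$ for all $t\ge0$. A Brownian path lies in $S$ if, for every $k\ge1$, it stays within $\kappa_2k/m$ of its value at $(k-1)/m$ during $[(k-1)/m,k/m]$. By (B1) and independence,
$$\mathbb P(W_1\in S)\ge\prod_{k\ge1}e^{-Cm/(\kappa_2k)^2}\ge e^{-Cm}.$$

Let $b^\circ(t)$ equal $b_1(\sigma+t)$ when $|b(\sigma+t)|\le m^{2/3}(1+t)$, and zero otherwise. Apply (1) on successive unit intervals starting at $i/m$. The probability that $\sigma<\infty$ and this truncation is ever active is at most $C_Me^{-m^{4/3}/M}$.

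Put $t_*=m^{-1/3}$ and
$$Z(t)=W_1(\sigma+t)-W_1(\sigma)+\int_0^{t\wedge t_*}b^\circ\,ds .$$
We have $\int_0^{t_*}(b^\circ)^2dt\le4m$. By (B2), $\mathbb P(Z\in S\mid\mathcal F_\sigma)\ge e^{-Cm}$ on $\{\sigma<\infty\}$. For $t\ge t_*$, the omitted part of the truncated drift contributes at most
$$m^{2/3}t(1+t)\le2m^{-2/3}\,\frac{(mt)^3}m\le\frac{\kappa_2}m(mt)^3 .$$
This proves (13).

**Step 4: no choice of samples can repair the error.** Work on $\mathcal E_i$, with $i\le mT$, and put $T'=T+2$. Until the first event after $\sigma$, the value $\epsilon_1(\sigma+t)$ differs from $\epsilon_1(\sigma)$ by at most the bound in (12). After that event, its modulus is at most twice that bound, however many samples are taken. Since $\psi\ge0$,
$$X_i(T')=X_i(\sigma)+\mu\,\epsilon_1(\sigma)+\xi$$
for some $\mu\ge0$. By item 2 of Lemma 2, the remainder satisfies
$$|\xi|\le\int_0^\infty\frac{32}{(1+mt)^5}\cdot\frac{4\kappa_2}m(1+mt)^3\,dt=\frac a2 .$$
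By (10), $|X_i(T')|\ge a/2$. Combining (11) and (13), we obtain for large $N$ and $T$
$$\sum_i\mathbb E\,X_i(T')^2\ge Te^{-Cm}.$$

Finally, $\tilde\psi$ is supported in $[-1,1]$. Parseval's identity for Fourier series on $[-\pi m,\pi m]$ therefore gives
$$\sum_{i\in\mathbb Z}X_i(T')^2\le\frac{m\|\psi\|_1^2}{2\pi}\int_{-1}^1|\widetilde{\epsilon_{T'}}|^2d\omega .$$
Since $\|\psi\|_1\le e^{Cm}$, we conclude that $J_\Omega\ge e^{-Cm}$ with an absolute constant. ∎

**Remark 1.** Both proofs reflect the same balance. A sampler of rate $N$ leaves uncancelled error areas of size $N^{-3/2}$. In-band accuracy $e^{-m}$ requires cancelling them within time about $1/m$, and so needs errors of amplitude $mN^{-3/2}$. Brownian motion stays below this amplitude for that long with probability about $\exp(-N^3/m^3)$. Equating this with $e^{-m}$ gives $m=N^{3/4}$.

The theorem prices a frequency-selective weight of the kind allowed in [1].

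**Corollary 1.** Let Assumption 1 hold and fix $\Omega>0$. Let $G_\Gamma$ be scalar weights such that:

* $|G_\Gamma(j\omega)|\ge\Gamma$ for $|\omega|\le\Omega$;
* $|G_\Gamma(j\omega)|\le2\Gamma$ for $|\omega|\le2\Omega$;
* $|G_\Gamma(j\omega)|\le2$ for $|\omega|>2\Omega$.

As $\Gamma\to\infty$, the infimum of the rates $N$ at which an admissible sampler achieves $J_{G_\Gamma}\le1$ is $\Theta((\log\Gamma)^{4/3})$.

*Proof.* Every sampler satisfies
$$\Gamma^2J_\Omega\le J_{G_\Gamma}\le4\Gamma^2J_{2\Omega}+4\|\epsilon\|_{\rm pow}^2 .$$
Apply Theorem 2 to both bands, and note that $J^*_\Omega$ is nonincreasing in $N$. ∎

## 6. Extensions to Rational Weights

A nonzero $G\in\mathcal{RH}_\infty$ has *relative degree* $r$ if $s^rG(s)$ has a finite nonzero limit at infinity.

**Theorem 3.** Let Assumption 1 hold, and let $G\in\mathcal{RH}_\infty$ have relative degree $r\ge0$. There are $c,C>0$ such that, for all sufficiently large $N$,
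$$cN^{-(2r+1)}\le J_G^*(N)\le CN^{-(2r+1)}.$$
The sampler attaining the upper bound observes only $y$ and depends on $G$ only through $r$.

*Proof.* **Upper bound.** Run Algorithm 1 with $L=(C_0/N)^{1/2}$, $\lambda=1$ and $\Lambda=1/L$. For $r=0$, take $w=0$ and use $|\epsilon|\le L$.

For $r\ge1$, we correct large values of $z$ more slowly than small ones. Define
$$z^{(i)}=\operatorname{sat}_iz-\operatorname{sat}_{i-1}z,\qquad q_i=\frac{c_1}{i^2L^2},\qquad 1\le i\le\lceil2R+(\Lambda+1)/\theta\rceil .$$
Define $w$ as in Lemma 3, with $m=r-1$. Since $|z^{(i)}|\le L^3$, Lemma 1 gives
$$|w|\le C(r-1)L^3\sum_iq_i\le\kappa L$$
for small $c_1$. Thus Theorem 1 applies, and (4) shows that $z=\sum_iz^{(i)}$.

Here $V(z)=e^{\theta|z|/L^3}$, and $z^{(i)}$ vanishes unless $|z|>(i-1)L^3$. By (5),
$$\|z^{(i)}\|_{\rm pow}\le CL^3e^{-\theta(i-1)/2}.$$
The supremum in (9) is at most $Cq_i^{-(r-1)}$. Therefore
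$$\sqrt{J_G}\le CL^{2r+1}\sum_{i\ge1}i^{2r-2}e^{-\theta(i-1)/2}+CL^{-2}e^{-1/(2L)}\le CL^{2r+1}.$$

**Lower bound.** Choose a row $P(s)/Q(s)$ of $G$ with relative degree $r$. Here $Q$ is a scalar Hurwitz polynomial and $P$ is a polynomial row vector. Put $d=\deg P$, so that $\deg Q=d+r$.

Fix a nonzero $\phi_0\in C_c^\infty(0,1)$ with mean zero. Apply Lemma 4 with
$$\phi_N(u)=\tau^dP\Big(-\frac1\tau\frac d{du}\Big)^T\phi_0(u).$$
These functions have mean zero. They converge uniformly to a nonzero vector multiple of $\phi_0^{(d)}$.

Let $f=(P/Q)\epsilon_T$, so that $Q(d/dt)f=P(d/dt)\epsilon_T$ as distributions. Test this identity against $\phi_0(t/\tau-i)$. For every cell in $[0,T]$, Cauchy–Schwarz gives
$$|I_i(\epsilon)|\le C\tau^{-r+1/2}\,\|f\|_{L^2([i\tau,(i+1)\tau])}.$$
Each good cell thus contributes at least $c\tau^{2r+2}$ to $\|f\|_2^2$. Summing over the good cells gives $J_G\ge c\tau^{2r+1}$. ∎

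**Remark 2.** In the loop (2), let $x^0$ be the state under continuous feedback with the same noise and initial state. Then $x-x^0=(sI-\mathcal A)^{-1}\mathcal B\epsilon$. For an output matrix $\mathcal H$, suppose that $\mathcal H(sI-\mathcal A)^{-1}\mathcal B$ is nonzero and has relative degree $r\ge1$. Theorem 3 says that the least average power of $\mathcal H(x-x^0)$ is $\Theta(N^{-(2r+1)})$.

**Remark 3.** The triggers use the noise covariance, through the choice of output coordinates, but no model of the plant dynamics. The trigger of Theorem 2 therefore works for every perturbation $\Delta$ that leaves $\mathcal A$ Hurwitz. How large $N$ must be depends on $\Delta$ through $M$.

## 7. Comparisons

### 7.1 Periodic and Lebesgue Sampling

Let $y=W$ be scalar. Consider sampling with period $1/N$, or at threshold $N^{-1/2}$. In both cases the error paths on successive gaps are independent, identically distributed and symmetric. The error thus has spectral density
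$$N\,\mathbb E\Big|\int_0^{t_1}W(t)e^{-j\omega t}dt\Big|^2 .$$

For unit period, the area $\int_0^{t_1}W\,dt$ has second moment $1/3$. For unit threshold, Itô's formula writes the area as $\int_0^{t_1}(\frac13-W^2)\,dW$. Its second moment is
$$\int_{-1}^1(1-|x|)\big(\tfrac13-x^2\big)^2dx=\tfrac1{15}.$$
Scaling and dominated convergence give the first two rows below. The last row collects the results of this paper.

| Sampler | In-band power | Rational weight, $r\ge1$ | Rate in Corollary 1 |
|---|---|---|---|
| Periodic | $\sim\Omega/(3\pi N^2)$ | $\Theta(N^{-2})$ | $\Theta(\Gamma)$ |
| Lebesgue | $\sim\Omega/(15\pi N^2)$ | $\Theta(N^{-2})$ | $\Theta(\Gamma)$ |
| Optimal | $\exp(-\Theta((N/\Omega)^{3/4}))$ | $\Theta(N^{-(2r+1)})$ | $\Theta((\log\Gamma)^{4/3})$ |

### 7.2 Smooth Signals

The gains rely on the small-scale fluctuations of the signal. The next result applies, for example, to any nonconstant scalar free response of a linear system.

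**Proposition 1.** Fix $T,\Omega>0$. Let $y\in C^1[0,T]$ be scalar and nonconstant, with finitely many intervals of monotonicity. There is $c>0$ such that every choice of $n$ sampling instants, causal or not, satisfies
$$\int_{-\Omega}^\Omega|\widetilde{\epsilon_T}|^2d\omega\ge c/n^2 .$$

*Proof.* On an interval of monotonicity, $\epsilon$ is monotone before the first sample and has one sign after it. So $\epsilon$ changes sign a bounded number of times, independently of $n$. There is thus a polynomial $P$ of bounded degree, with leading coefficient $\pm1$ and all roots in $[0,T]$, such that $P\epsilon\ge0$.

Fix a Schwartz function $g$ that is positive on $[0,T]$ and has spectrum in $[-\Omega,\Omega]$. The product $Pg$ has spectrum in the same band and uniformly bounded $L^2$ norm.

Choose an interval on which $|\dot y|\ge c$. Since $P$ has boundedly many roots, $|P|\ge c$ on some subinterval of fixed length. The gaps cut this subinterval into at most $n+1$ pieces. A piece of length $l$ contributes at least $cl^2$ to $\int|\epsilon|\,dt$. Hence $\int_0^TPg\,\epsilon\,dt\ge c/n$, and Parseval's identity with Cauchy–Schwarz completes the proof. ∎

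## 8. Conclusion

For Brownian signals with sub-Gaussian drift, a frequency weight changes the order of the optimal sampling error. Among causal samplers with bounded error, the best in-band power is a stretched exponential in the rate, with exponent $3/4$. Each unit of relative degree in a stable rational weight gains two powers of the rate.

The results are asymptotic, and the constants have not been optimized. The trigger is Zeno-free but has no uniform minimum inter-event time. The sharp constant in the exponent remains open, as do the effects of an enforced dwell time and of a second sampler behind a dynamic controller.
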